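# On the Precision Needed by Continuous-Time Symmetric Hopfield Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight precision that continuous-time symmetric Hopfield nets with saturated-linear units need in order to compute is investigated. The known simulation of discrete networks subtracts exponentially large, almost equal weights. It is shown that orders of magnitude suffice. For every $\rho\ge1$, any convergent iteration of an $n$-bit Boolean circuit with $s$ gates can be simulated by a symmetric net of $O(n+s)$ units that stays correct when each weight and bias is multiplied by its own time-dependent factor from $[1/\rho,\rho]$. The time constants may be arbitrary, as long as they are bounded away from zero and infinity.

The situation is reversed for *balanced* nets, which have no cycle with an odd number of inhibitory connections and include all excitatory nets and all trees. If such a net has nonzero biases and its binary answer survives relative errors of size $\delta$, then the answer is available after a time polynomial in the number of units, the logarithm of the weight range, and $1/\delta$.

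For nets with nonzero biases and polynomial-size descriptions, every fixed tolerance $\rho>1$ thus yields exactly PSPACE/poly. Balanced nets with inverse-polynomial tolerance stay within P/poly, although excitatory nets with exact weights still recognize all of PSPACE/poly.

**Keywords:** continuous-time Hopfield net, weight precision, speed independence, monotone dynamical system, computational power

## 1 Introduction

This paper deals with the effect of inaccurate components on the continuous-time network model of Hopfield (1984) and Cohen and Grossberg (1983). Although these networks obey a Lyapunov function, Šíma (2000) proved that they can simulate any convergent computation of a discrete recurrent network, and hence recognize every language in PSPACE/poly (see also Šíma and Orponen, 2003). The simulation is driven by a binary counter descending from the discrete constructions of Goles and Martínez (1989) and Orponen (1996).

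One motivation for the model is its implementation in analog hardware, where a weight is known only up to a relative error. The counter does not survive such errors. One of its units is switched on by a weight larger than $7^n$, which exceeds the opposing bias only by a small $\varepsilon$. Its reset signals are withdrawn by adding further large weights that must cancel them almost exactly, and its synchronization uses the equality of all time constants. Moreover, errors generally destroy symmetry, and nearly symmetric nets can have limit cycles (Di Marco et al., 2002). It is therefore natural to ask *how accurately a Hopfield net must be built in order to retain its computational power*. This question does not seem to have been considered.

Nevertheless, it will be shown in sections 3 and 4 that any prescribed error factor can be tolerated. The errors may drift in time, they may differ in the two directions of a connection, and the relative speeds of the units are irrelevant. The construction never relies on the difference of two comparable terms. It exploits the fact that a unit with state zero exerts no force, however large its weights are. The size of the net is linear in the Boolean circuit size of one simulated step. This is weaker than the bound of Šíma (2000), which is linear in the number of simulated neurons.

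The construction uses cycles with an odd number of inhibitory connections, and section 5 shows that they are needed. Without them, a net of $m$ units with nonzero biases that tolerates relative errors $\delta$ has its answer ready after time $O(m^2L^3/\delta^2)$, where $L$ is the logarithm of the weight range. An exponentially long computation with weights of polynomial bit length then requires exponential precision.

Several earlier ideas are related to the present work. Correctness under arbitrary delays is the speed independence of Muller and Bartky (1959), and the counter below is a chain of sequencers in the style of van Berkel (1993). Discrete Hopfield nets that work under any update order, with exact weights, arise from the reductions of Schäffer and Yannakakis (1991). Errors below a fixed margin in discrete threshold networks are treated, for example, by Norton (2026). Noise confines a fixed analog network to a finite automaton (Casey, 1996; Maass and Orponen, 1998), and the polynomial-space upper bound below follows the discretization argument of Asarin and Bouajjani (2001). Finally, balanced nets are monotone dynamical systems, whose generic convergence was established by Hirsch (1985, 1989). That theory is qualitative. Section 5 obtains a polynomial bound on the time from the tolerance alone, using pseudo-orbits in the sense of Conley (1978).

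The paper is organized as follows. Section 2 defines the error model. The tolerant net is constructed in section 3 and verified in section 4. Section 5 contains the upper bounds and the resulting complexity classes, and section 6 lists open problems.

## 2 Preliminaries

A *net* consists of units $1,\dots,m$ with states $y_p\in[0,1]$, real weights $v(q,p)$ from $q$ to $p$, and biases $v(0,p)$, where formally $y_0=1$. It is *symmetric* if $v(p,q)=v(q,p)$ for all $p,q\ge1$. Its *nominal* dynamics is

$$\frac{dy_p}{dt}=-y_p+\sigma(\xi_p(\mathbf y)),\qquad \xi_p(\mathbf y)=\sum_{q=0}^m v(q,p)y_q, \tag{2.1}$$

where $\sigma(\xi)=\min(1,\max(0,\xi))$.

For $\rho\ge1$, a *$\rho$-variant* of the net is a system

$$\tau_p(t)\frac{dy_p}{dt}=-y_p+\sigma\Big(\sum_{q=0}^m\kappa_{qp}(t)\,v(q,p)\,y_q\Big) \tag{2.2}$$

with arbitrary measurable *error factors* $\kappa_{qp}(t)\in[1/\rho,\rho]$. The *time constants* $\tau_p(t)$ are measurable, bounded, and bounded away from zero. They equal 1 unless stated otherwise. A variant is *static* if its error factors do not depend on time. A zero weight stands for a missing connection and is not perturbed. A zero bias would likewise be exempt from error, and the upper bounds will assume that all biases are nonzero.

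A net is *balanced* if there are signs $\omega_p=\pm1$ such that

$$\omega_p\,\omega_q\,v(q,p)\ge0\quad\text{for all distinct }p,q\ge1. \tag{2.3}$$

For a symmetric net this means that no cycle through distinct units has an odd number of negative weights (Harary, 1953). The feedbacks $v(p,p)$ are unrestricted. *Excitatory* nets, in which all weights other than biases are nonnegative, are balanced. So are all symmetric nets on trees.

A *polynomial sequence* contains one net for each input length. Each net has rational weights, nonzero rational biases, a description of polynomial length, and an output unit $o$. Every coordinate of the initial state is 0, 1, an input bit, or the negation of an input bit. The sequence *recognizes a language with tolerance $\rho$* if, in every $\rho$-variant, $y_o(t)$ tends to 1 on the words of the language and to 0 on all other words.

## 3 Constructing the Tolerant Network

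The simulated computation is the iteration $x^{(t+1)}=f(x^{(t)})$ of a map $f:\{0,1\}^n\to\{0,1\}^n$, given by a circuit of two-input gates. This covers space-bounded Turing machines. It also covers fully parallel networks of $n\ge2$ binary neurons with integer weights of maximum size $w_{\max}$, for which $O(n^2\log(nw_{\max}))$ gates suffice.

**Theorem 1** *Let $f$ be computed by $s$ gates and let $\rho\ge1$. There is a symmetric net with the following properties.*

1. *It has $m=O(n+s)$ units, where $m$ does not depend on $\rho$. All biases are nonzero. The nonzero weights and biases have the form $\pm K^j$, with $K=\lceil2\rho^2(m+1)\rceil$ and integers $0\le j=O(m)$.*
2. *Suppose that the iteration from $x^{(0)}$ reaches a fixed point $x^\star$ after $t^\star$ steps. Let the net start from the binary encoding of $x^{(0)}$ specified below. Then, in every $\rho$-variant with time constants at most $\tau$, the states of $n$ designated units converge to $x^\star$. They stay within $1/6$ of their limits after time $O(\tau(t^\star+1)m^2\log K)$.*

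**Proof:** In section 3.1 the iteration is expressed as a discrete program in which any memory cell can be set freely, but can be erased only by a cell of higher rank. In section 3.2 each cell is implemented by five analog units. The implementation is verified in section 4.

### 3.1 The Stage Program

A *program* consists of *stages* $1,\dots,N$. Stage $i$ has sets $\mathrm{Trig}(i)$ and $\mathrm{Block}(i)$ of other stages, called its *triggers* and *blockers*, and a set $\mathrm{Erase}(i)\subseteq\{1,\dots,i-1\}$. A *configuration* is a set $S$ of stages, which are called *present*. Stage $i$ is *enabled* in $S$ if

$$i\notin S,\qquad \mathrm{Trig}(i)\cap S\ne\emptyset,\qquad \mathrm{Block}(i)\cap S=\emptyset.$$

When it *fires*, the configuration becomes

$$S'=(S\setminus\mathrm{Erase}(i))\cup\{i\}. \tag{3.1}$$

Deleting the blockers of a stage from its trigger set changes nothing, so these two sets are taken to be disjoint. A run is *sequential* if at most one stage is enabled in each of its configurations. It *halts* when none is enabled.

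Extend the circuit to $r=O(n+s)$ gates, in topological order, so that every $f_i(x)$ is the value of a gate and gate $r$ has value 1 exactly when $f(x)=x$. The *register stage* $X_i^\nu$ *represents* the value $\nu\in\{0,1\}$ of the circuit input $x_i$. Gate $j$ has four stages $G_j^{\alpha\beta}$, each representing the value of this gate on the inputs $\alpha,\beta\in\{0,1\}$. These stages, together with $A_0,E,R_0$, form *level* 0. Level $k$, for $1\le k\le n$, consists of stages $A_k,B_k,R_k$ and runs level $k-1$ twice. The program is given in table 3.1.

| stage | triggers | blockers | erases |
|---|---|---|---|
| $A_0$ | $A_1,B_1$ | $E$ | none |
| $G_j^{\alpha\beta}$ | $A_0$ if $j=1$, otherwise the stages of gate $j-1$ | the other stages of gate $j$, and those representing $1-\alpha$ on its first input or $1-\beta$ on its second | none |
| $E$ | the stages representing value 0 of gate $r$ | none | all register stages |
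| $X_i^\nu$ | $E$ if $i=1$, otherwise $X_{i-1}^0,X_{i-1}^1$ | $X_i^{1-\nu}$, and the stages representing value $1-\nu$ of $f_i$ | $A_0$ if $i=n$, otherwise none |
| $R_0$ | $E$ | $A_0$ | none |
| $A_k$ | $A_{k+1},B_{k+1}$ (none if $k=n$) | $B_k$ | none |
| $B_k$ | $R_{k-1}$ | none | $A_k$ and all non-register stages of levels below $k$ |
| $R_k$ | $R_{k-1}$ | $A_k$ | none |

Table 3.1: The stage program ($1\le k\le n$)

The stages are numbered in the following order: $A_0$, the register stages, the gate stages, and then $E,R_0,A_1,B_1,R_1,A_2,\dots,R_n$. Thus every stage erases only stages with smaller numbers, and $N=O(n+s)$. The initial configuration $S_0$ consists of $A_n$ and the $n$ register stages representing $x^{(0)}$.

**Lemma 1** *The run from $S_0$ is sequential. It halts after $O((t^\star+1)N)$ firings, with the register representing $x^\star$.*

**Proof:** Say that level $k$ is *called* if the following conditions hold:

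- $A_k$ is the only non-register stage present on levels $0,\dots,k$;
- the register represents some $x\in\{0,1\}^n$;
- on each level $l>k$, exactly one of $A_l,B_l$ is present, and $R_l$ is absent.

No stage above level $k$ is then enabled until $R_k$ fires. Indeed, $A_l$ is present or blocked by $B_l$, while $B_l$ and $R_l$ need $R_{l-1}$.

A call of level 0 starts a *round*. Every absent register stage is blocked by its opposite. For $j=1,\dots,r$ in turn, the only enabled stage is the stage of gate $j$ that agrees with its input values. Once present, it blocks the other three. If $f(x)=x$, the run now halts. Otherwise $E$ fires and clears the register. The stages representing $f_1(x),\dots,f_n(x)$ then fire in this order, and the last of them erases $A_0$. Since $E$ blocks $A_0$, only $R_0$ is enabled next. After it fires, nothing is enabled on level 0.

It follows by induction that a call of level $k$ proceeds sequentially and either halts at a fixed point within $2^k$ rounds, or completes $2^k$ rounds and fires $R_k$, leaving nothing enabled on levels $0,\dots,k$. Indeed, for $k\ge1$ the stage $A_{k-1}$ fires first, which calls level $k-1$. When $R_{k-1}$ appears, $R_k$ is blocked by $A_k$, so $B_k$ fires. This removes $A_k$ and clears the lower levels except for the register. Now $B_k$ blocks $A_k$ and triggers a second call of level $k-1$. When $R_{k-1}$ appears again, $B_k$ is already present and only $R_k$ is enabled.

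The states of the iteration up to the first occurrence of $x^\star$ are distinct. Hence the call of level $n$ halts within $\min(t^\star+1,2^n)$ rounds. A round has $O(N)$ firings, and at most $O(n)$ firings precede or separate the rounds. This proves the lemma.

### 3.2 The Analog Stages

Stage $i$ is implemented by a *chain* of units $a_i,b_i,c_i,d_i,e_i$, so that $m=5N$. The first three are *work units*, and $a_i$ is the *entry*. The last two are *flags*, which record that the stage is present.

Informally, the entry notices that its stage is enabled and locks all other entries. It switches on $b_i$, which is strong enough to erase flags of lower stages. Unit $c_i$ waits until this erasure is complete and then switches on $d_i$ and $e_i$. Finally, $e_i$ switches off the three work units, which releases the lock.

Put

$$\Lambda_i=K^{18i},\qquad \Gamma_i=K^9\Lambda_i,\qquad H=K^{18(N+1)},\qquad U=KH^2. \tag{3.2}$$

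The parameters of the individual units are as follows.

| unit | bias | feedback | weight to its predecessor in the chain |
|---|---|---|---|
| $a_i$ | $-1$ | $K^7\Lambda_i$ | none |
| $b_i,\ c_i$ | $-\Lambda_i$ | $K^7\Lambda_i$ | $K^2\Lambda_i$ |
| $d_i$ | $-1$ | $K^7\Gamma_i$ | $K^2$ |
| $e_i$ | $-\Gamma_i$ | $K^7\Gamma_i$ | $K^2\Gamma_i$ |

Table 3.2: The chain of stage $i$

The remaining symmetric connections are of four kinds.

- Unit $e_i$ is joined to $a_i,b_i,c_i$ with weight $-\Gamma_i$.
- Unit $a_i$ is joined to $e_j$ with weight $K^2$ for each $j\in\mathrm{Trig}(i)$.
- Unit $b_i$ is joined to $d_j,e_j$ with weight $-\Lambda_i$ for each $j\in\mathrm{Erase}(i)$.
- *Interlocks* of weight $-U$ join $a_i$ to all work units of the other stages, $a_i$ to $e_j$ for each $j\in\mathrm{Block}(i)$, and $c_i$ to $d_j,e_j$ for each $j\in\mathrm{Erase}(i)$.

Every weight other than an interlock has absolute value at most $H$. Initially, the flags of the stages in $S_0$ have state 1 and all other units have state 0. The designated units are the $e$-flags of $X_1^1,\dots,X_n^1$.

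## 4 Formal Verification

Fix a $\rho$-variant with time constants at most $\tau$. Section 4.1 gives saturation rules that do not depend on the error factors. Section 4.2 shows that the net executes one firing correctly, and section 4.3 estimates the total time.

### 4.1 Saturation Rules

The *terms* of unit $p$ are the nominal products $v(q,p)y_q$ for $0\le q\le m$. The *size* of a term is its absolute value. A unit *rises* if the argument of $\sigma$ in equation 2.2 is at least 1, and it *decays* if this argument is at most 0.

**(R)** *If a positive term of size $X\ge K$ is at least $K$ times the size of every negative term, the unit rises. If a negative term of size $X>0$ is at least $K$ times the size of every positive term, the unit decays.*

This holds because $X/\rho-m\rho X/K>X/(2\rho)$ and $K/(2\rho)>1$.

These inequalities are strict, so a conclusion drawn from (R) persists for a short time. A rising state does not decrease, and a decaying state does not increase. Thus, if lower bounds on some units and upper bounds on others imply through (R) that the former rise and the latter decay, none of these bounds can be the first to fail. This invariance argument is used throughout.

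A rising unit exceeds $1/K$ within time $\tau$, and a decaying unit falls below $1/U$ within time $\tau\ln U$. A period of length $O(\tau\ln U)$ will be called a *wait*.

A unit with state $y$ is called

- *lit* if $y\ge K^{-6}$;
- *dark* if $Uy\le H$;
- *quiet* if $Uy\le K^3$.

Quiet units are dark. A dark unit contributes a term of size at most $1/K$ through any connection that is not an interlock. Three further rules now follow from (R).

**(D1)** *A dark unit other than an entry decays if its predecessor has state at most $K^{-3}$ and, in the case of $b_j$ or $d_j$, its successor is dark.*

Indeed, every positive term is then at most $1/K$ times the size of the bias. This includes the terms, at most $K^2$, which $c_j$ receives from $d_j$ and which $e_j$ receives from entries.

**(D2)** *If $a_j$ and $b_j$ are dark, then $a_j$ decays in each of the following cases: (i) some unit interlocked with $a_j$ is not quiet; (ii) $e_j$ is lit; (iii) $e_l$ is dark for all $l\in\mathrm{Trig}(j)$.*

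Here all positive terms are at most $K^2$. In cases (i) and (ii) there is a negative term of size at least $K^3$. In case (iii) the positive terms are at most $1/K$ and the bias is $-1$.

**(F)** *A lit flag of stage $j$ rises if all units interlocked with it are quiet and $b_l$ is dark whenever $j\in\mathrm{Erase}(l)$.*

Its feedback term is at least $K\Gamma_j$, and its negative terms have size at most $\Gamma_j$.

### 4.2 One Firing

Let $i$ be the only stage enabled in $S$. The net is *ready* for $(S,i)$ if the flags of $S$ are lit, all other flags are dark, all work units are quiet, and $e_j$ is quiet for every $j\in\mathrm{Block}(i)$.

**Lemma 2** *Let the net be ready for $(S,i)$, and let $S'$ be given by equation 3.1. If exactly one stage $i'$ is enabled in $S'$, the net becomes ready for $(S',i')$ within one wait. If no stage is enabled in $S'$, then after one wait the flags of $S'$ rise forever and all other units decay forever.*

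**Proof:** Write $\Lambda=\Lambda_i$ and $\Gamma=\Gamma_i$. The evolution has three phases.

*Phase 1 lasts until $a_i$ reaches $K^{-3}$.* No flag of $S$ is interlocked with $a_i$, because $i$ is enabled. Hence the flags of $S$ rise by (F). The other flags and all units $b_j,c_j$ decay by (D1). A stage $j\ne i$ is not enabled, so it is present, or has a present blocker, or has no present trigger. Its entry therefore decays by (D2), in case (ii), (i) or (iii), respectively.

After a wait, the $e$-flag of a present trigger of $i$ exceeds $1/K$, and every negative term of $a_i$ has size at most 1. Then $a_i$ rises by (R), and the phase ends.

*Phase 2 lasts until $e_i$ becomes lit.* Call the flags of $S\cap\mathrm{Erase}(i)$ the *victims*. As long as $a_i$ is at least $K^{-3}$, the other units outside stage $i$ behave as before, whatever the states of the victims are. The flags of $S\setminus\mathrm{Erase}(i)$ rise by (F), the entries decay by (D2)(i), and the rest decay by (D1).

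During this phase, $e_i$ contributes to each work unit of stage $i$ a negative term of size at most $\Gamma K^{-6}=K^3\Lambda$. A work unit of stage $i$ that has reached $K^{-3}$ has a feedback term of at least $K^4\Lambda$. It therefore keeps rising, provided that

$$\text{each of its interlock terms has size at most }K^3\Lambda. \tag{4.1}$$

All units interlocked with $a_i$ or $b_i$ are quiet and decaying, so condition 4.1 holds for these two units. In particular, $a_i$ rises throughout the phase. The remaining units of the chain follow in order.

1. Until $b_i$ reaches $K^{-3}$, the units $c_i,d_i,e_i$ decay by (D1). Once $a_i$ exceeds $1/K$, unit $b_i$ has a positive term of at least $K\Lambda$ against negative terms of size at most $\Lambda$. So it reaches $K^{-3}$ within a wait, and from then on it keeps rising.

2. Once $b_i$ exceeds $1/K$, a victim belonging to stage $j<i$ receives a negative term of size at least $\Lambda/K\ge K^{17}\Lambda_j$. Its positive terms are at most $K^{16}\Lambda_j$, so it decays. Hence, within a wait, there is a first time $t'$ at which $b_i$ is at least $K^{-3}$ and $c_i$ satisfies condition 4.1.

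   Before $t'$, unit $c_i$ decays, either by (D1) or because an interlock dominates its positive terms, which are at most $K^2\Lambda$. Thus $d_i,e_i$ decay as well. At time $t'$ the victims are dark, since $K^3\Lambda\le H$. They decay from then on by (D1), so condition 4.1 remains true for $c_i$.

3. Until $c_i$ reaches $K^{-3}$, the units $d_i,e_i$ decay. A wait after $t'$, unit $b_i$ exceeds $1/K$ and the negative terms of $c_i$ have size at most $\Lambda$. So $c_i$ reaches $K^{-3}$ and keeps rising.

4. Until $d_i$ reaches $K^{-3}$, unit $e_i$ decays. After another wait, $c_i$ exceeds $1/K$ and the negative terms of $d_i$ have size at most 1. So $d_i$ reaches $K^{-3}$, and it keeps rising by (F).

5. Once $d_i$ exceeds $1/K$, unit $e_i$ has a positive term of at least $K\Gamma$ against negative terms of size at most $\Gamma$. Hence it becomes lit within a wait.

*Phase 3.* Now the flags of $S'$ are lit and all other flags are dark. The only work units that are not quiet belong to stage $i$. They have no interlock or erasing connection with a flag of $S'$, so these flags rise by (F). The other flags, and the units $b_j,c_j$ with $j\ne i$, decay by (D1). The entry of any stage $j\ne i$ that is not enabled in $S'$ decays by (D2), as in phase 1.

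Once $e_i$ exceeds $1/K$, it contributes to $a_i,b_i,c_i$ a negative term of size at least $K^8\Lambda$. Their positive terms are at most $K^7\Lambda$, so all three decay. If no stage is enabled in $S'$, this situation persists forever.

Otherwise $a_{i'}$ decays by (D2)(i) until all units interlocked with it are quiet. These are work units of other stages and flags of absent stages, so this happens within a wait. At that moment the net is ready for $(S',i')$. This proves the lemma.

### 4.3 Timing

At time 0 the net is ready for $S_0$ and its enabled stage. By lemmas 1 and 2 it follows the entire run, spending one wait on each of $O((t^\star+1)m)$ firings. Since $\ln U=O(m\log K)$, the total time is $O(\tau(t^\star+1)m^2\log K)$. Afterwards the designated units converge to $x^\star$, and they come within $1/6$ of their limits in further time $2\tau$. This completes the proof of theorem 1.

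## 5 Upper Bounds

In this section all biases are nonzero, all time constants equal 1, and the weights need not be symmetric. A net that tolerates a factor $\rho$ also tolerates every smaller factor, so let $1<\rho\le2$. Put

$$\delta=1-\frac1\rho,\qquad \lambda=\min\Big(1,\ \min_p\frac{|v(0,p)|}{\sum_{q\ge1}|v(q,p)|}\Big),\qquad L=\ln\frac8\lambda, \tag{5.1}$$

where a fraction with zero denominator is ignored. Then $\delta\le1/2$ and $[1-\delta,1+\delta]\subseteq[1/\rho,\rho]$. The number $L$ measures the range of the weights, and it is $O(M)$ for a net described by $M$ bits.

**Theorem 2** *Consider a balanced net with $m$ units, nonzero biases, and a fixed initial state. Suppose that $y_o(t)$ tends to the same value $\gamma\in\{0,1\}$ in all static $\rho$-variants. Then the nominal trajectory satisfies*

$$|y_o(t)-\gamma|\le\frac16\quad\text{for all }t\ge T,\qquad T=O\Big(\frac{m^2L^3}{\delta^2}\Big). \tag{5.2}$$

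*If the net and its initial state are rational and are described by $M$ bits, then $\gamma$ can be computed in time polynomial in $M$ and $1/\delta$.*

**Proof:** Section 5.1 shows that a trajectory can be cut and rejoined at nearby points, at the cost of a small change in the weights. In section 5.2 many short cuts are combined into a long one. This produces a segment that can be repeated forever, and so reveals the limit. The algorithm is given in section 5.3.

### 5.1 Approximate Trajectories

Let $\omega_p$ be signs satisfying condition 2.3. For $|\theta|\le\delta$, replace every parameter $v(q,p)$, including the biases, by $v(q,p)+\omega_p\theta|v(q,p)|$. This is a static $\rho$-variant with excitations

$$\xi_p^\theta(\mathbf y)=\xi_p(\mathbf y)+\omega_p\theta\,\mu_p(\mathbf y),\qquad \mu_p(\mathbf y)=\sum_{q=0}^m|v(q,p)|\,y_q>0. \tag{5.3}$$

Put $F^\theta_p=\sigma\circ\xi^\theta_p$, and denote by $\mathbf y^\theta(t)$ the trajectory of this variant from the given initial state. The hypothesis of theorem 2 will be used only for $\theta=\pm\delta$. For a symmetric excitatory net, with all $\omega_p=1$, these two variants are themselves symmetric.

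Write $\mathbf y\preceq\mathbf z$ if $\omega_py_p\le\omega_pz_p$ for all $p$. The Kamke–Müller comparison theorem (see Smith, 1995) will be applied in the following form. Let $g$ be Lipschitz, with $\omega_pg_p(\mathbf y)$ nondecreasing in $\omega_qy_q$ for all $q\ne p$. Let $\mathbf y'=g(\mathbf y)$, and let $\mathbf z$ be absolutely continuous with $\mathbf z(0)=\mathbf y(0)$ and $\mathbf z'\preceq g(\mathbf z)$ almost everywhere. Then $\mathbf z(t)\preceq\mathbf y(t)$ for all $t\ge0$, and the same holds with both inequalities reversed. (Apply Gronwall's inequality to $\sum_p\max(0,\omega_p(z_p-y_p))$.)

By condition 2.3, the theorem applies to $g(\mathbf y)=-\mathbf y+F^\theta(\mathbf y)$. In particular,

$$\mathbf y^\theta(t)\preceq\mathbf y^{\theta'}(t)\quad\text{for }\theta\le\theta'. \tag{5.4}$$

States will be compared in the metric

$$\operatorname{dist}(\mathbf y,\mathbf z)=\max_p\Big|\ln\frac{y_p+\lambda}{z_p+\lambda}\Big|. \tag{5.5}$$

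Each function $\ln(y_p+\lambda)$ ranges over an interval of length at most $L$. Along any curve in the cube with $y_p'\ge-y_p$, it decreases at rate at most 1. Hence, on a time interval of length $\ell$, the total variations of these functions satisfy

$$\sum_{p=1}^m\operatorname{Var}\,\ln(y_p+\lambda)\le m(2\ell+L). \tag{5.6}$$

**Lemma 3** *Let $\mathbf u(t)\in[0,1]^m$ be measurable, and let $\mathbf z'=-\mathbf z+F^\theta(\mathbf u)$ start from the given initial state. Suppose that $\operatorname{dist}(\mathbf z(t),\mathbf u(t))\le\eta\le1/4$ for all $t$, and that $|\theta|+2\eta\le\delta$. Then $\mathbf z$ is a trajectory of a $\rho$-variant. This holds for any net with nonzero biases and any choice of signs $\omega_p$. If condition 2.3 holds, then also*

$$\mathbf y^{\theta-2\eta}(t)\preceq\mathbf z(t)\preceq\mathbf y^{\theta+2\eta}(t).$$

**Proof:** The assumption gives $|u_q-z_q|\le\frac43\eta(z_q+\lambda)$. Also $\lambda\sum_{q\ge1}|v(q,p)|\le|v(0,p)|$ and $1+|\theta|\le3/2$. Therefore

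$$|\xi_p^\theta(\mathbf u)-\xi_p^\theta(\mathbf z)|\le2\eta\,\mu_p(\mathbf z).$$

Thus $\xi_p^\theta(\mathbf u)=\xi_p^{\theta_p(t)}(\mathbf z)$ for measurable functions $\theta_p$ with $|\theta_p(t)-\theta|\le2\eta$, which proves the first claim. It also gives $F^{\theta-2\eta}(\mathbf z)\preceq F^\theta(\mathbf u)\preceq F^{\theta+2\eta}(\mathbf z)$, so the second claim follows by comparison.

**Lemma 4** *Let $\eta\le1/16$ and $|\theta|+4\eta\le\delta$. Let $\mathbf u$ be a right-continuous concatenation of segments of $\mathbf y^\theta$, beginning at the initial state. Suppose that its jumps are at least $L$ time units apart, and that each has length at most $\eta$ in the metric 5.5. Then there is a curve $\mathbf z$ such that, for all $t$,*

$$\operatorname{dist}(\mathbf z(t),\mathbf u(t))\le2\eta,\qquad \mathbf y^{\theta-4\eta}(t)\preceq\mathbf z(t)\preceq\mathbf y^{\theta+4\eta}(t).$$

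**Proof:** Let $\mathbf z'=-\mathbf z+F^\theta(\mathbf u)$ with $\mathbf z(0)=\mathbf u(0)$. Between jumps, $\mathbf z-\mathbf u$ decays exponentially at rate 1. A jump at time $t_j$ changes its coordinate $p$ by at most $1.1\eta(u_p(t_j)+\lambda)$.

If $t_j$ is the latest jump up to time $t$, then $u_p(t)\ge\exp(t_j-t)\,u_p(t_j)$. So this jump contributes at most $1.1\eta(u_p(t)+\lambda)$ at time $t$. All earlier jumps together contribute at most

$$2.2\eta\sum_{k\ge1}\exp(-kL)\le0.4\eta\lambda.$$

Thus $|z_p-u_p|\le1.5\eta(u_p+\lambda)$, which implies $\operatorname{dist}(\mathbf z,\mathbf u)\le2\eta$. Lemma 3 completes the proof.

### 5.2 The Time Needed for the Answer

Define

$$\eta=\frac{\delta}{16},\quad J=\Big\lceil\frac{2mL}{\eta}\Big\rceil,\quad \Delta=\frac\eta J,\quad Q=\Big\lceil\frac{3mL}{\Delta}\Big\rceil,\quad T=(2Q+1)L. \tag{5.7}$$

This $T$ has the order stated in theorem 2. Fix $t\ge T$.

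First, a value of $\theta$ is chosen at which the state at time $t$ is insensitive to $\theta$. Divide $[\delta/4,3\delta/4]$ into $J$ intervals of length $8\Delta$. By inequality 5.4, each $\ln(y_p^\theta(t)+\lambda)$ is monotone in $\theta$, and it varies by at most $L$. Hence the midpoint $\theta$ of one of these intervals satisfies

$$\operatorname{dist}\big(\mathbf y^{\theta-4\Delta}(t),\mathbf y^{\theta+4\Delta}(t)\big)\le\frac{mL}{J}\le\frac\eta2. \tag{5.8}$$

Next, the trajectory $\mathbf y^\theta$ is shortened by exactly $L$ time units. For $j=1,\dots,Q$, divide the time window $[2jL,(2j+1)L]$ into $Q$ equal parts. By inequality 5.6, the states at the two ends of some part are at distance at most $3mL/Q\le\Delta$. Delete one such part from each window.

The resulting concatenation $\mathbf u$ has jumps at least $L$ apart, and $\mathbf u(t)=\mathbf y^\theta(t+L)$. Lemma 4, with $\Delta$ in place of $\eta$, gives a point $\mathbf z(t)$ within $2\Delta\le\eta/2$ of $\mathbf y^\theta(t+L)$. Both $\mathbf z(t)$ and $\mathbf y^\theta(t)$ lie coordinatewise between the two points in inequality 5.8. Consequently,

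$$\operatorname{dist}\big(\mathbf y^\theta(t),\mathbf y^\theta(t+L)\big)\le\eta. \tag{5.9}$$

Finally, follow $\mathbf y^\theta$ up to time $t+L$, and then repeat its segment from $t$ to $t+L$ forever. By inequality 5.9, lemma 4 applies to this concatenation. It gives a curve that lies between $\mathbf y^{-\delta}$ and $\mathbf y^\delta$ at all times and returns within distance $2\eta$ of $\mathbf y^\theta(t)$ at arbitrarily late times. The output coordinates of both bounding trajectories tend to $\gamma$. Hence

$$|y_o^\theta(t)-\gamma|\le2(\exp(2\eta)-1)\le5\eta<\frac16. \tag{5.10}$$

The same argument gives a value $\theta\in[-3\delta/4,-\delta/4]$ that satisfies inequality 5.10. By inequality 5.4, it follows that

$$|y_o^{\theta'}(t)-\gamma|\le\frac16\quad\text{for all }|\theta'|\le\frac\delta4\text{ and }t\ge T. \tag{5.11}$$

The case $\theta'=0$ is inequality 5.2.

### 5.3 Computing the Answer

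The weights may be exponentially large, so an adaptive step is used. By decreasing $\delta$, it can be assumed that $1/\delta$ is an integer. Starting from the initial state, repeatedly replace $\mathbf z$ by

$$\mathbf z+h\,(F^0(\mathbf z)-\mathbf z). \tag{5.12}$$

Here $h$ is the largest of $1/2,1/4,\dots$ for which no coordinate $z_p$ changes by more than $\eta(z_p+\lambda)$. Clearly $h\ge\eta\lambda/2$.

Step 5.12 is the exact solution of $\mathbf z'=-\mathbf z+F^0(\mathbf u)$ over time $-\ln(1-h)$, with $\mathbf u$ frozen at the starting point of the step. During the step, $\operatorname{dist}(\mathbf z,\mathbf u)\le2\eta$. By lemma 3, the computed curve stays between $\mathbf y^{-\delta/4}$ and $\mathbf y^{\delta/4}$. By inequality 5.11, rounding its output coordinate at any time after $T$ gives $\gamma$. The elapsed time is monitored through the product of the numbers $1-h$.

A step with $h=1/2$ lasts $\ln2$. Every other step changes some $\ln(z_p+\lambda)$ by at least $\eta/4$. By inequality 5.6, $O(mT/\eta)$ steps therefore suffice. Each step adds only polynomially many bits to a common denominator of the coordinates, so exact rational arithmetic can be used. This completes the proof of theorem 2.

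### 5.4 Complexity Classes

**Theorem 3** *The following statements hold for polynomial sequences of symmetric nets, as defined in section 2 (in particular, with nonzero biases).*

1. *For every fixed $\rho>1$, the languages recognized with tolerance $\rho$ are exactly those in PSPACE/poly.*
2. *A language recognized by balanced nets with tolerance $1+1/\pi(l)$, where $\pi$ is a polynomial in the input length $l$, belongs to P/poly.*
3. *Every language in PSPACE/poly is recognized by excitatory nets with exact weights, that is, with $\rho=1$.*

**Proof:** One step of a polynomial-space machine has a circuit of polynomial size. Its halting configurations can be made fixed points in which a designated bit holds the answer, and its advice can be placed in the initial state. Thus theorem 1 gives one inclusion in statement 1.

For the other inclusion, take the net as advice, and assume as before that $\rho\le2$. Let $h$ be the largest power of $1/2$ not exceeding $\delta\lambda/8$. Starting from the initial state, compute $\mathbf u_{k+1}$ by rounding $(1-h)\mathbf u_k+hF^0(\mathbf u_k)$ down to multiples of $h^2$. Let $\mathbf u(t)$ take these values on successive intervals of length $-\ln(1-h)$, and let $\mathbf z'=-\mathbf z+F^0(\mathbf u)$.

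In each step the coordinatewise discrepancy between $\mathbf z$ and $\mathbf u$ is multiplied by $1-h$ and increased by at most $h^2$. It is therefore at most $h$ at the beginning of every step, and at most $2h$ at all times. Hence $\operatorname{dist}(\mathbf z,\mathbf u)\le\delta/4$. By lemma 3, $\mathbf z$ is a trajectory of a $\rho$-variant, so $z_o$ tends to the correct answer.

The sequence $\mathbf u_k$ is generated by a deterministic map on a grid whose points have polynomial bit length. After as many steps as there are grid points, it has entered its cycle. Every point of the cycle recurs infinitely often, so its output coordinate is within $2h$ of the answer. This computation needs only polynomial space.

Statement 2 follows from theorem 2, with the net as advice.

For statement 3, apply the standard doubling of variables (see Gouzé and Hadeler, 1994) to the net of theorem 1. Replace each unit $p$ by two units $p^+,p^-$. A positive weight $v(q,p)$ joins $q^+$ to $p^+$ and $q^-$ to $p^-$. A negative weight is replaced by its absolute value, joining $q^+$ to $p^-$ and $q^-$ to $p^+$. The biases of $p^+$ and $p^-$ are, respectively,

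$$v(0,p)+\sum_{q\ge1}\min(0,v(q,p))\qquad\text{and}\qquad 1-v(0,p)-\sum_{q\ge1}\max(0,v(q,p)).$$

Both are negative by table 3.2. The new net is symmetric and excitatory. When $y_{p^+}=y_p$ and $y_{p^-}=1-y_p$ for all $p$, its excitations are $\xi_p$ and $1-\xi_p$. Since $\sigma(1-\xi)=1-\sigma(\xi)$, these relations are preserved in time, and the original computation is reproduced. This completes the proof.

## 6 Conclusions and Open Problems

It has been shown that the polynomial-space power of continuous-time symmetric Hopfield nets depends neither on accurate weights nor on matched time constants. For nets with nonzero biases and polynomial descriptions, it does depend on the signs of the weights as soon as inverse-polynomial errors must be tolerated. Unless PSPACE $\subseteq$ P/poly, a cycle with an odd number of inhibitory connections is then indispensable, although exact weights make inhibition unnecessary.

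Several questions remain open. The bound of theorem 2 is not claimed to be tight, and it is not known whether excitatory nets with exponentially small positive tolerance recognize all of PSPACE/poly. It would also be interesting to determine how many connections must violate condition 2.3 before a fixed tolerance becomes compatible with polynomial-space computation. Another question is whether a network of $n$ arbitrary threshold neurons has a tolerant simulation with $O(n)$ units.

Finally, relative errors are not invariant under a shift of the state interval. With states in $[-1,1]$, a saturated unit always acts on its neighbors, and the construction of section 3 does not apply. The largest tolerance under which such bipolar nets remain universal is unknown.
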